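# An Exchange Proof of the Threshold Structure of Age-Optimal Sampling and Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atasayar, Li, Arı, and Uysal showed that threshold policies minimize a non-decreasing penalty of the Age of Information (AoI) over $N$ intermittent routes under an average energy constraint. We give a simpler proof that uses no Dinkelbach iteration, optimality equation, or value function. We work with their epoch-ratio criterion, for delays with densities and unbounded support, finite one-epoch costs, and an optimal value below the supremum of the penalty. The problem reduces to choosing the probability law of a single epoch. (i) The sampling rule follows by minimizing a convex function of one variable. (ii) When the expected penalties of the routes are ordered, the routing rule follows from one exchange of two decisions, which preserves time and energy exactly. In that case the optimal policy is deterministic and uses at most $\binom N2$ routing thresholds. The original formula for the sampling target holds whenever its defining equation has at most one root. Otherwise the target is one of the roots, and an example shows that the smallest root can be infeasible.

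## I. Introduction

### A. Background

The AoI at a monitor is the time since its newest received sample was generated. When delays are random, it can pay to wait after a delivery before sampling again [2], [3]. Atasayar *et al.* [1] let the transmitter also choose among routes that differ in delay, availability, and energy cost, as in satellite–terrestrial networks.

Their main theorem [1, Thm. 1] has two parts. The optimal sampler waits until the age reaches a target that depends on the chosen route. Under an ordering condition, the optimal router moves to faster routes as the last observed delay grows.

### B. Motivation

The proof in [1] uses Dinkelbach's transformation and a Lagrangian relaxation to obtain a two-parameter family of Markov decision processes. It takes a solution of the average-cost optimality equation as given. It then analyzes the action-value function in four lemmas, comparing derivatives region by region. The accompanying algorithm meets the energy budget by randomizing between two policies.

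The routing rule has a more direct explanation. Suppose that a policy sometimes takes a fast route after a short delay and a slow route after a long one. Exchange the two routes, and give the longer of the two sampling intervals to the fast route. Each route is used as often as before, time and energy are unchanged, and the penalty does not increase. This paper turns that observation into a proof.

### C. Related Works and Contributions

- **System Model:** We use the model of [1], which contains the only earlier proof of the theorem that we know. Akar *et al.* [4] optimize multi-threshold policies in a related discrete-time model.

- **Solution Methodology:** We optimize over occupation measures, a standard method for constrained decision processes [5]. For one route, a static reduction appears in Sun *et al.* [2]. The sampling rule with level "optimal value plus multiplier," and the difficulty caused by multiple roots, appear in Sun and Cyr [3]. Our sampling argument follows the same idea. The exchange is an instance of Monge's uncrossing principle [6], and breaking ties by a secondary objective is borrowed from optimal transport [7]. Our contribution is to exchange routes and sampling intervals together, so that stationarity and the energy constraint are both preserved.

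- **Structural Results:** Each part of the theorem follows from one short lemma. The only preparation is a compactness argument and the existence of a multiplier, both proved in the appendices. Under the assumptions of Sections II and III, we also obtain existence of an optimum and optimality among all causal policies. For ordered routes, no randomization is needed.

## II. System Model

### A. Persistent and Intermittent Links

The routes are $\mathcal N=\{1,\dots,N\}$, and $L_i\subseteq\mathcal N$ is the set available at epoch $i$. Each route $r$ belongs to $L_i$ independently with probability $p_r>0$, and $p_r=1$ for at least one route. We denote the law of $L_i$ by $\mathbf p$.

### B. Random Delays and Energy Costs

Packet $i$ arrives with delay $Y_i$, where $Y_0=y_0$ is fixed. The transmitter then observes $(Y_i,L_i)$, chooses a route $R_i\in L_i$, and waits $Z_i\ge0$ before taking the next sample.

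Given the past and $R_i=r$, the pair $(Y_{i+1},L_{i+1})$ has law $Q_r\otimes\mathbf p$. Only the selected route's delay is observed, so correlation between routes plays no role. As in [1], each $Q_r$ has a density, unbounded support, and a finite mean $\mu_r$.

The update consumes energy $E_{i+1}=C_s+G_{R_i}Y_{i+1}$. Its mean on route $r$ is $e_r\triangleq C_s+G_r\mu_r$.

### C. Age of Information and Non-Linear Age

The penalty $f:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing. Put $F(t)\triangleq\int_0^tf(s)\,ds$ and $M\triangleq\sup f\le\infty$. Between deliveries $i$ and $i+1$, the age grows from $Y_i$ to $Y_i+Z_i+Y_{i+1}$. The accumulated penalty is therefore

$$q_i\triangleq F(Y_i+Z_i+Y_{i+1})-F(Y_i).$$

We assume that $\mathbb E_{Y\sim Q_r}[F(t+Y)]<\infty$ for all $r$ and $t\ge0$. This says exactly that the one-epoch cost is real-valued, as it is taken to be in [1, Sec. III-C]. Define the finite functions

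$$\begin{aligned}
\Psi_r(t)&\triangleq\mathbb E_{Y\sim Q_r}[f(t+Y)],\\
\Phi_r(x)&\triangleq\int_0^x\Psi_r(t)\,dt=\mathbb E_{Y\sim Q_r}[F(x+Y)-F(Y)].
\end{aligned}\tag{1}$$

Each $\Psi_r$ is non-decreasing, and $f\le\Psi_r\le M$.

## III. Problem Formulation

We use the epoch form of the long-term averages [1, Problem 2], which is the form for which [1] proves its theorem. All causal, possibly randomized, policies with $\mathbb E[Z_i]<\infty$ are allowed.

**Problem 1** *(Age Penalty Minimization under an Energy Budget).* For $0<E_{\max}\le\infty$, find

$$\begin{aligned}
\lambda^\star\triangleq\inf_\pi\ &\limsup_{n\to\infty}\frac{\mathbb E\sum_{i<n}q_i}{\mathbb E\sum_{i<n}(Z_i+Y_{i+1})}\\
\text{s.t. }\ &\limsup_{n\to\infty}\frac{\mathbb E\sum_{i<n}E_{i+1}}{\mathbb E\sum_{i<n}(Z_i+Y_{i+1})}\le E_{\max}.
\end{aligned}\tag{2}$$

A long constant wait is feasible, and no policy has value above $M$. If $\lambda^\star=M$, every feasible policy is optimal and there is nothing to optimize. We therefore assume that $\lambda^\star<M$.

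### A. Static Reformulation

Let $X_i\triangleq Y_i+Z_i$ be the interval between samples $i$ and $i+1$. Telescoping and (1) give

$$\begin{aligned}
\mathbb E\sum_{i<n}q_i&=\sum_{i<n}\mathbb E[\Phi_{R_i}(X_i)]+\mathbb E[F(Y_n)]-F(y_0),\\
\mathbb E\sum_{i<n}(Z_i+Y_{i+1})&=\sum_{i<n}\mathbb E[X_i]+\mathbb E[Y_n]-y_0,\\
\mathbb E\sum_{i<n}E_{i+1}&=\sum_{i<n}\mathbb E[e_{R_i}].
\end{aligned}\tag{3}$$

The boundary terms are bounded in $n$, whereas $\sum_{i<n}\mathbb E[X_i]\ge(n-1)\min_r\mu_r\to\infty$. Thus (2) depends only on the average law of $(Y_i,L_i,R_i,X_i)$.

Call a probability law $\nu$ of $(Y,L,R,X)$ a *plan* if:

- **(P1)** $R\in L$ and $0\le Y\le X$ almost surely, and $\mathbb E[X]<\infty$;
- **(P2)** $L$ has law $\mathbf p$ and is independent of $Y$;
- **(P3)** $Y$ has law $\sum_r\nu(R=r)\,Q_r$.

Mixtures of plans are plans. The penalty, energy, and duration of a plan are the affine functionals

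$$A\triangleq\mathbb E[\Phi_R(X)],\qquad B\triangleq\mathbb E[e_R],\qquad T\triangleq\mathbb E[X]>0.$$

**Problem 2** *(Static Problem).* Minimize $A/T$ over all plans with $B\le E_{\max}T$.

**Lemma 1.** *Problems 1 and 2 are related as follows.*

1. *Given a plan $\nu$, draw $R_0$ from $\nu(R\in\cdot\mid L=L_0)$ and use any bounded $Z_0$. For $i\ge1$, draw $(R_i,X_i)$ from $\nu(\cdot\mid Y=Y_i,L=L_i)$. For this policy, the ratios in (2) converge to $A/T$ and $B/T$.*
2. *Problem 2 attains its minimum, which equals $\lambda^\star$. Among the optimal plans, there is one that minimizes $\mathbb E[Re^{-Y}]$.*

*Proof.* See Appendix A. ∎

The secondary objective $\mathbb E[Re^{-Y}]$ serves only to break ties.

### B. Lagrangian Techniques

A *Lagrange multiplier* for the energy constraint is a number $c^\star\ge0$ such that

$$A-\lambda^\star T+c^\star(B-E_{\max}T)\ge0\quad\text{for every plan.}\tag{4}$$

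When $E_{\max}=\infty$, we take $c^\star=0$ and omit the terms that contain it.

**Lemma 2.** *A Lagrange multiplier exists. For every multiplier, each optimal plan satisfies (4) with equality.*

*Proof.* See Appendix B. ∎

## IV. Main Results

Fix any multiplier $c^\star$ and put $\theta\triangleq\lambda^\star+c^\star E_{\max}$. With $\inf\emptyset=\infty$, define

$$\beta_r^-\triangleq\inf\{t\ge0:\Psi_r(t)\ge\theta\},\qquad
\beta_r^+\triangleq\inf\{t\ge0:\Psi_r(t)>\theta\}.$$

**Theorem 1.** *In the model of Section II, suppose that $\lambda^\star<M$. Then Problem 1 has a stationary optimal policy with the following structure.*

1. ***Optimal Routing (Ordered Routes).*** *Suppose that*

$$\Psi_1(t)\ge\Psi_2(t)\ge\dots\ge\Psi_N(t)\quad\text{for all }t\ge0.\tag{5}$$

   *Then the policy is deterministic. Each possible availability set $l$ has routes $a_1<\dots<a_{K+1}$ in $l$ and thresholds $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=\infty$ such that*

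$$R_i=a_k\quad\text{when }L_i=l\text{ and }\tau_{k-1}\le Y_i<\tau_k.\tag{6}$$

   *Over all sets $l$, the thresholds $\tau_1,\dots,\tau_K$ take at most $\binom N2$ distinct values.*

2. ***Optimal Sampling (General).*** *With or without (5), each route $r$ in use has a finite target $\beta_r\in[\beta_r^-,\beta_r^+]$, and*

$$Z_i=(\beta_{R_i}-Y_i)^+.\tag{7}$$

   *If $\Psi_r(t)=\theta$ has at most one root, or if $E_{\max}=\infty$, then*

$$\beta_r=\inf\big\{t\ge0:\mathbb E_{Y\sim Q_r}[f(t+Y)]\ge\lambda^\star+c^\star E_{\max}\big\}.\tag{8}$$

The proof is in Section V.

**Remark 1** *(Ordering).* The Expected Penalty Ordering of [1] requires $\Psi_j\ge\Psi_k$ whenever $\mu_j\ge\mu_k$. Numbering the routes by decreasing mean then gives (5), so (6) moves toward lower mean delay as $Y_i$ grows. For $f(t)=t$, we have $\Psi_r(t)=t+\mu_r$ and $\beta_r=(\theta-\mu_r)^+$. For $f(t)=e^{\alpha t}-1$, condition (5) holds once the routes are numbered by decreasing $\mathbb E_{Y\sim Q_r}[e^{\alpha Y}]$.

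**Remark 2** *(Uniqueness of the Root).* The theorem in [1] treats the root as unique. This is correct when $f$ is strictly increasing. It is also correct when $\theta\ne M$ and the support of $Q_r$ is a half-line. Indeed, $\Psi_r(s)=\Psi_r(t)$ with $s<t$ forces $f(s+y)=f(t+y)$ throughout that half-line. Monotonicity then gives $f(s+y)=M$ there, so $\Psi_r(s)=M$.

Without uniqueness, (8) can be false, so the proviso in Theorem 1 is necessary. Take one route with unit-mean exponential delay, $f(t)=\min\{t,1\}$, $C_s=1$, $G_1=0$, and $E_{\max}=1/2$. A target $\beta$ is feasible exactly when

$$\mathbb E[\max\{Y,\beta\}]=\beta+e^{-\beta}\ge2.$$

The target $\beta=2$ is feasible and has value below $1$, so $\lambda^\star<M$. However, $\Psi_1(t)=1$ for $t\ge1$. Whatever the multiplier, (8) is therefore either infinite or at most $1$, and it gives no feasible policy.

## V. Proof of Optimal Threshold Structures

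### A. Optimal Sampling

**Lemma 3.** *Every optimal plan remains optimal when $X$ is replaced by $\max\{Y,\beta_R\}$, for suitable targets as in part 2 of Theorem 1.*

*Proof.* The left side of (4) equals $\mathbb E[\varphi_R(X)]$, where

$$\varphi_r(x)\triangleq c^\star e_r+\int_0^x\big(\Psi_r(t)-\theta\big)\,dt.$$

This function decreases strictly up to $\beta_r^-$, is constant between $\beta_r^-$ and $\beta_r^+$, and increases strictly afterwards.

By Lemma 2, an optimal plan minimizes $\mathbb E[\varphi_R(X)]$ over all plans. The only restrictions on $X$ are integrability and $X\ge Y$. Hence, almost surely,

$$\max\{Y,\beta_R^-\}\le X\le\max\{Y,\beta_R^+\},\tag{9}$$

since otherwise moving $X$ toward this range, by at most one unit, would lower the expectation. In particular, $\beta_r^-$ is finite for every route in use.

For such a route, $b\mapsto\mathbb E[\max\{Y,b\}\mid R=r]$ is continuous and tends to infinity. By (9), it equals $\mathbb E[X\mid R=r]$ at some finite $\beta_r\in[\beta_r^-,\beta_r^+]$. Replacing $X$ by $\max\{Y,\beta_R\}$ thus preserves $T$ and $B$. It also preserves $\mathbb E[\varphi_R(X)]$, because $\varphi_R$ is constant on the range (9). Therefore it preserves $A$.

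If $\Psi_r(t)=\theta$ has at most one root, then $\beta_r^-=\beta_r^+$, which gives (8). If $E_{\max}=\infty$, we need not preserve $T$, and the choice $\beta_r=\beta_r^-$ keeps $A-\lambda^\star T=\mathbb E[\varphi_R(X)]=0$. ∎

### B. Optimal Routing

**Lemma 4.** *Assume (5), and let $\nu$ minimize $\mathbb E[Re^{-Y}]$ among optimal plans. For each pair $a<b$ there is $\tau_{a,b}\in[0,\infty]$ such that, almost surely on the event $\{a,b\}\subseteq L$,*

$$R=a\ \Rightarrow\ Y\le\tau_{a,b},\qquad R=b\ \Rightarrow\ Y\ge\tau_{a,b}.$$

*Proof.* Let $\tau_{a,b}$ be the essential supremum of $Y$ on $\{R=a,\ b\in L\}$, or $0$ if that event is null. The first implication holds by definition. If the second fails, there is $s<\tau_{a,b}$ for which both

$$U=\{R=b,\ a\in L,\ Y<s\},\qquad V=\{R=a,\ b\in L,\ Y>s\}$$

have positive probability. Put $\varepsilon=\min\{\nu(U),\nu(V)\}$.

Draw $(y,l,b,x)$ from $\nu(\cdot\mid U)$ and, independently, $(y',l',a,x')$ from $\nu(\cdot\mid V)$. Make the exchange

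$$\begin{aligned}
(y,l,b,x)&\ \longmapsto\ (y,l,a,\min\{x,x'\}),\\
(y',l',a,x')&\ \longmapsto\ (y',l',b,\max\{x,x'\}).
\end{aligned}\tag{10}$$

Form $\nu'$ from $\nu$ by subtracting $\varepsilon$ times the law of each left side and adding $\varepsilon$ times the law of each right side.

The new decisions satisfy (P1), because $a\in l$, $b\in l'$, $x\ge y$, and $x'\ge y'>y$. The law of $(Y,L)$, the law of $R$, and the law of $X$ are each unchanged. So $\nu'$ is a plan with the same $B$ and $T$. Moreover,

$$\Phi_a(\min\{x,x'\})+\Phi_b(\max\{x,x'\})\le\Phi_b(x)+\Phi_a(x').$$

Indeed, the two sides agree when $x\ge x'$. When $x<x'$, the right side exceeds the left by $\int_x^{x'}(\Psi_a-\Psi_b)\,dt\ge0$.

Thus $A$ does not increase, and $\nu'$ is optimal. But the exchange changes $\mathbb E[Re^{-Y}]$ by $\varepsilon(b-a)\,\mathbb E[e^{-y'}-e^{-y}]<0$, a contradiction. ∎

### C. Proof of Theorem 1

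Take the tie-breaking optimal plan of Lemma 1 and apply Lemma 3. The law of $(Y,L,R)$ is unchanged, so the resulting plan $\nu$ still minimizes $\mathbb E[Re^{-Y}]$ among optimal plans.

Implement $\nu$ as in Lemma 1, with $Z_0=(\beta_{R_0}-y_0)^+$. This policy is optimal and satisfies (7). It is also stationary: almost surely no later delay equals $y_0$, so the first decision can be regarded as the rule at the delay value $y_0$. This proves part 2.

Now assume (5), and fix $l$ with $\mathbf p(l)>0$. Let $a_1<\dots<a_{K+1}$ be the routes that $\nu$ uses with positive probability given $L=l$. Put $\tau_k=\tau_{a_k,a_{k+1}}$ for $1\le k\le K$, with $\tau_0=0$ and $\tau_{K+1}=\infty$.

By Lemma 4, on $\{L=l\}$ the choice $R=a_k$ implies $\tau_{k-1}\le Y\le\tau_k$ almost surely. Since $Y$ has a density and each $a_k$ is used, we have $\tau_{k-1}<\tau_k$, and (6) holds $\nu$-almost surely. Every threshold is one of the $\binom N2$ numbers $\tau_{a,b}$.

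It remains to check that the deterministic rule (6)–(7) can be used at epoch $0$ as well. Let $\rho$ be the law of $R$ under $\nu$. Under this rule, $(R_i)$ is a finite Markov chain on the support of $\rho$, with stationary law $\rho$. The delays have unbounded support, so the last route listed for $l=\mathcal N$ is reachable in one step from every route. The stationary law is therefore unique, and the averaged laws of $R_i$ converge to $\rho$.

The law of epoch $i+1$ is linear in the law of $R_i$. Hence the three expressions in (3), divided by $n$, converge to the finite values $A$, $T$, and $B$. The rule is thus feasible and optimal, which proves part 1. ∎

## VI. Conclusion

In the model above, the threshold structure found in [1] follows from two local changes to the law of one epoch. Moving the sampling interval toward the minimum of a convex function gives the waiting rule. For ordered routes, uncrossing two decisions gives the routing rule. The exchange preserves time and energy, so it applies directly to the constrained problem and yields a deterministic policy.

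## References

[1] A. U. Atasayar, A. Li, Ç. Arı, and E. Uysal, "Age-optimal sampling and routing under intermittent links and energy constraints," arXiv:2512.00985, 2025. A preliminary version appeared at ACM MobiHoc 2025.

[2] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017. arXiv:1601.02284.

[3] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," *J. Commun. Netw.*, vol. 21, no. 3, 2019. arXiv:1812.07241.

[4] N. Akar, I. Cosandal, and S. Ulukus, "Age of information with age-dependent server selection," arXiv:2512.18457, 2025.

[5] E. Altman, *Constrained Markov Decision Processes*. Chapman and Hall/CRC, 1999.

[6] A. J. Hoffman, "On simple linear programming problems," in *Convexity*, Proc. Sympos. Pure Math., vol. 7. AMS, 1963.

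[7] L. Ambrosio and A. Pratelli, "Existence and stability results in the $L^1$ theory of optimal transportation," in *Optimal Transportation and Applications*, Lecture Notes in Math., vol. 1813. Springer, 2003.

[8] P. Billingsley, *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.

[9] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

## Appendix A: Proof of Lemma 1

**Part 1.** Suppose that $R_{i-1}$ has the law of $R$ under $\nu$, as $R_0$ does. By (P2) and (P3), $(Y_i,L_i)$ has the law of $(Y,L)$, and so $(Y_i,L_i,R_i,X_i)\sim\nu$. By induction this holds for all $i\ge1$, and (3) gives the two limits. In particular, $A/T\ge\lambda^\star$ for every feasible plan.

**Part 2.** We use two standard facts [8]. A tight sequence of probability laws has a weakly convergent subsequence. If $\nu_n\to\nu$ weakly and $h$ is continuous and bounded below, then $\int h\,d\nu\le\liminf\int h\,d\nu_n$.

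*Claim.* Let the laws $\nu_n$ satisfy (P1) and (P2), and satisfy (P3) up to a total-variation error that tends to zero. Suppose that

$$\limsup A_n/T_n\le\lambda<M,\qquad\limsup B_n/T_n\le E_{\max}.$$

Then some feasible plan has $A/T\le\lambda$, and its $(Y,L,R)$-marginal is a subsequential weak limit of those of $\nu_n$.

*Proof of the claim.* Since $\Psi_r\ge f$, the function $\Phi_r(x)-mx$ is bounded below for every $m<M$. Taking $m\in(\lambda,M)$ shows that $T_n$ is bounded. As $0\le Y\le X$, the laws are tight. Pass to a subsequence with $\nu_n\to\nu$ weakly and $T_n\to t$.

Properties (P1)–(P3) pass to the limit. We also have $B(\nu)=\lim B_n\le E_{\max}t$ and $\delta\triangleq t-T(\nu)\ge0$. Applying the second fact to $\Phi_R(X)-mX$ gives $A(\nu)-m(t-\delta)\le(\lambda-m)t$, that is,

$$A(\nu)+m\delta\le\lambda t\quad\text{for every }m<M.$$

If $\delta=0$, then $\nu$ is the required plan. Otherwise $M$ is finite and $A(\nu)+M\delta\le\lambda t$. In that case, replace $X$ by $X+\delta$. This makes $T=t$, leaves $B$ unchanged, and raises $A$ by at most $M\delta$, since $\Psi_r\le M$. The claim follows.

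Now take a feasible policy with value $\lambda<M$, and let $\nu_n$ be the average of the laws of $(Y_i,L_i,R_i,X_i)$ over $0\le i<n$. It satisfies (P1) and (P2). The two sides of (P3) are the averaged laws of $Y_0,\dots,Y_{n-1}$ and of $Y_1,\dots,Y_n$, which differ by at most $1/n$ in total variation. By (3) and the claim, some feasible plan has $A/T\le\lambda$. Together with Part 1, this shows that Problem 2 has infimum $\lambda^\star$.

Applying the claim to a minimizing sequence gives an optimal plan. Finally, apply it to optimal plans along which $\mathbb E[Re^{-Y}]$ approaches its infimum. Since $Re^{-Y}$ is bounded and continuous, the resulting optimal plan attains that infimum. ∎

## Appendix B: Proof of Lemma 2

The case $E_{\max}=\infty$ is immediate. Otherwise we use the classical multiplier argument [9], which is elementary for one constraint.

On the convex set of plans with $A<\infty$, put $J=A-\lambda^\star T$ and $g=B-E_{\max}T$. By Lemma 1, $J\ge0$ whenever $g\le0$. Some such plan has $g<0$: in an optimal plan, replace $X$ by $\max\{X,w\}$ with $w$ large. Hence

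$$c^\star\triangleq\inf_{\nu':\,g(\nu')<0}\frac{J(\nu')}{-g(\nu')}$$

is finite and non-negative, and $J+c^\star g\ge0$ wherever $g\le0$.

If $g(\nu)>0>g(\nu')$, the mixture of $\nu$ and $\nu'$ that has $g=0$ also has $J\ge0$. This reads

$$J(\nu)+g(\nu)\,\frac{J(\nu')}{-g(\nu')}\ge0.$$

Taking the infimum over $\nu'$ proves (4), which is trivial for plans with $A=\infty$.

An optimal plan has $J=0$ and $g\le0$. For any multiplier, its left side in (4) is therefore at most zero, and equality holds. ∎
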